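# A short proof of the regret bounds of MOSS-anytime

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the distribution free and single parameter dependent regret bounds of MOSS-anytime (Degenne & Perchet, 2016), with smaller constants. Both follow by integrating one bound on the number of pulls whose gap is at least a given level. A single supermartingale controls the optimal arm, and neither peeling nor a decoupling of the arms is needed.

## 1. INTRODUCTION

In a stochastic bandit problem, a player chooses an arm $\pi_t\in\{1,\dots,K\}$ at every stage $t\ge1$ and sees only the reward of that arm. We work in the setting of Degenne & Perchet (2016).

**Rewards:** Successive pulls of arm $k$ reveal the terms of an i.i.d. sequence $X^{(k)}_1,X^{(k)}_2,\dots$ with mean $\mu^{(k)}$, such that
$$\mathbb E\, e^{\theta(X^{(k)}_1-\mu^{(k)})}\le e^{\theta^2/8}\qquad\text{for all }\theta\in\mathbb R .$$
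The average of the first $s$ terms is $\overline X^{(k)}_s$. We fix one arm of largest mean and mark it with a star.

**Regret:** The gap of arm $k$ is $\Delta_k=\mu^*-\mu^{(k)}$, and the regret is $R_t=\sum_{u=1}^t\Delta_{\pi_u}$. We write $\Delta_{\min}$ and $\Delta_{\max}$ for the smallest and largest positive gaps. If no gap is positive, the regret is zero.

Let $\log_+x=\max\{0,\log x\}$ and $\overline{\log}\,x=\max\{1,\log x\}$. Theorem 3 of Degenne & Perchet (2016) states that MOSS-anytime with parameter $\alpha=1.35$ satisfies, for every $t\ge1$,
$$\mathbb ER_t\le 75\frac{K}{\Delta_{\min}}\Big(\overline{\log}\Big(\frac{2t\Delta_{\min}^2}{K}\Big)+1\Big)+\Delta_{\max}
\quad\text{and}\quad
\mathbb ER_t\le113\sqrt{Kt}+\Delta_{\max}.\tag{1}$$

Their proof builds on the analysis of MOSS by Audibert & Bubeck (2010). Shorter arguments were later given for bounds of order $\sqrt{Kt}$, by Lattimore & Szepesvári (2020, Chapter 9) for a known horizon and by Garivier et al. (2022) in the anytime case. Both use peeling, and neither proves the first bound in (1).

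We prove both bounds in (1) from two classical facts.

**Hoeffding's inequality:** For $y>0$, $\ \mathbb P\{\overline X^{(k)}_s-\mu^{(k)}\ge y\}\le e^{-2sy^2}$.

**Ville's inequality (Ville, 1939):** If $(M_s)_{s\ge0}$ is a nonnegative supermartingale with $M_0=1$, then $\mathbb P\{\exists s,\ M_s\ge m\}\le1/m$ for all $m>0$.

## 2. DEVIATIONS OF A SINGLE ARM

The number of pulls of the optimal arm is random, so its empirical mean must be controlled at all sample sizes together. We use the method of mixtures (Robbins & Siegmund, 1970) with a Pareto mixing law.

**Lemma 1.** *Let $\xi_1,\xi_2,\dots$ be i.i.d. with $\mathbb Ee^{\theta\xi_1}\le e^{\theta^2/8}$ for all $\theta$, and let $Y_s=(\xi_1+\dots+\xi_s)/s$. For all real $n,y>0$,*
$$\mathbb P\big\{\exists s\ge1,\ Y_s\ge y\ \text{ and }\ s\,e^{sY_s^2}\ge n\big\}\le\frac{2}{ny^2}.$$

*Proof.* For each $\lambda$, the product $\prod_{i\le s}e^{4\lambda\xi_i-2\lambda^2}$ is a nonnegative supermartingale started at $1$. By Tonelli's theorem, so is its average under the probability density $2y^2/\lambda^3$ on $[y,\infty)$. For $s\ge1$ this average is
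$$M_s=\int_y^\infty e^{2sY_s^2-2s(\lambda-Y_s)^2}\,\frac{2y^2}{\lambda^3}\,d\lambda .$$
If $Y_s\ge y$, keep only the interval $[Y_s,\frac32Y_s]$. Its mass is $\frac59y^2/Y_s^2$, and on it the exponent is at least $\frac32sY_s^2$. Since $e^{z/2}\ge z$ for all $z$,
$$M_s\ge\frac{y^2}{2Y_s^2}\,e^{sY_s^2/2}\,e^{sY_s^2}\ge\frac{y^2}{2}\,s\,e^{sY_s^2}.$$
The event of the lemma therefore forces $M_s\ge ny^2/2$ for some $s$, and Ville's inequality gives the bound. □

## 3. REGRET OF MOSS-ANYTIME

For a parameter $\alpha>0$, set
$$c=\frac{1+\alpha}{2},\qquad \epsilon_{t,s}=\sqrt{\frac cs\log_+\Big(\frac{t}{Ks}\Big)} .$$

**Algorithm 1** MOSS-anytime (Degenne & Perchet, 2016).

> Initialization: draw one sample from every arm.
>
> At stage $t=1,2,\dots$: pull any arm $k$ with the largest index $\overline X^{(k)}_{s_k}+\epsilon_{t,s_k}$, where $s_k$ is the number of samples of arm $k$ seen so far.

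As in the original pseudocode, stages are numbered after the initialization. Section 3.2 treats the convention in which the initial pulls are counted.

### 3.1. The two upper bounds

The following theorem implies (1).

**Theorem 1** (Regret of MOSS-anytime)**.** *Let $\alpha=1.35$. For every $t\ge1$,*
$$\mathbb ER_t\le 68\frac{K}{\Delta_{\min}}\Big(\overline{\log}\Big(\frac{t\Delta_{\min}^2}{K}\Big)+1\Big)
\qquad\text{and}\qquad
\mathbb ER_t\le103\sqrt{Kt}.$$

*Proof.* Here $c=1.175$. Fix $t$. For $x>0$, let $N(x)$ be the number of stages $u\le t$ with $\Delta_{\pi_u}\ge x$, and let $L(x)=\overline{\log}(tx^2/K)$. We show that
$$\mathbb EN(x)\le\frac{34KL(x)}{x^2},\tag{2}$$
and then integrate over $x$.

**Step 1: three ways to pull an arm with a large gap.** Fix $x$, and write $y=x/3$ and $L=L(x)$. Suppose that arm $k$ is pulled at stage $u\le t$, when it has $s$ samples and the optimal arm has $r$ samples. Its index is at least that of the optimal arm, so
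$$\Delta_k\le\big(\mu^*-\overline X^*_r-\epsilon_{u,r}\big)+\big(\overline X^{(k)}_s-\mu^{(k)}\big)+\epsilon_{u,s}.$$
If $\Delta_k\ge x$, one of these three terms is at least $y$.

**Step 2: counting the stages of each kind.**

*The first term is at least $y$.* Then $Y_r=\mu^*-\overline X^*_r$ satisfies $Y_r\ge y$ and, because $c\ge1$, also $rY_r^2\ge r\epsilon_{u,r}^2\ge\log\frac{u}{Kr}$. By Lemma 1 with $n=u/K$, the probability that such an $r$ exists is at most $a/u$, where $a=2K/y^2=18K/x^2$. The expected number of these stages is thus at most
$$\sum_{u=1}^t\min\Big\{1,\frac au\Big\}\le\int_0^t\min\Big\{1,\frac au\Big\}\,du\le a\,\overline{\log}\Big(\frac{et}{a}\Big)\le\frac{2KL}{y^2}.$$

*The second term is at least $y$.* Each pair $(k,s)$ occurs at no more than one stage. By Hoeffding's inequality, the expected number of these stages is at most
$$K\sum_{s\ge1}e^{-2sy^2}\le\frac{K}{2y^2}.$$

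*The third term is at least $y$.* Then $s\le cL/y^2$. Indeed, a larger $s$ exceeds $1/x^2$, so that $\log_+\frac{u}{Ks}\le L$ and $\epsilon_{u,s}^2\le cL/s<y^2$. Counting pairs $(k,s)$ again, there are at most $cKL/y^2$ such stages.

As $L\ge1$, the three counts add up to at most $9(2+\frac12+c)KL/x^2$, which proves (2).

**Step 3: integrating over the level.** We have $R_t=\int_0^\infty N(x)\,dx$. For $x\ge\delta>0$ we have $L(x)\le L(\delta)+2\log(x/\delta)$, and $\int_\delta^\infty x^{-2}\log(x/\delta)\,dx=1/\delta$. Hence (2) gives
$$\mathbb ER_t\le\int_0^\delta\mathbb EN(x)\,dx+\frac{34K}{\delta}\big(L(\delta)+2\big).$$

For the first bound, take $\delta=\Delta_{\min}$. Then $N$ is constant on $(0,\delta]$, so the remaining integral equals $\delta\,\mathbb EN(\delta)\le34KL(\delta)/\delta$. The total is at most $68K(L(\delta)+1)/\delta$.

For the second bound, take $\delta=\sqrt{K/t}$. Then $L(\delta)=1$, and $N\le t$ gives $\mathbb ER_t\le\sqrt{Kt}+102\sqrt{Kt}$. □

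### 3.2. Initial pulls and other parameters

The proof of (1) is complete. The two remarks below extend it.

**Counting the initial pulls:** Suppose that the initialization occupies stages $1,\dots,K$. The proof applies unchanged to the stages $K<u\le t$, and the initial pulls add at most $\sum_k\Delta_k$ to the bounds of Theorem 1. When $\Delta_{\max}\le1$, as for rewards in $[0,1]$, they add at most
$$\min\{K,t\}\le\min\{K/\Delta_{\min},\sqrt{Kt}\}.$$
The constants become $69$ and $104$, so (1) holds again.

Under this convention, (1) cannot hold without some restriction on the gaps. For $K=t=3$ and gaps $(0,\Delta,\Delta)$, the regret is $2\Delta$, which exceeds $339+\Delta$ for large $\Delta$.

**Any $\alpha>0$:** Put $\gamma=\alpha/(1+\alpha)$ and $\beta=\sqrt{\gamma/2}$, so that $1/c=2-2\gamma$. In the proof of Lemma 1, keep the interval $[Y_s,(1+\beta)Y_s]$ instead. Its mass is
$$\big(1-(1+\beta)^{-2}\big)\frac{y^2}{Y_s^2}\ge\frac{3\beta}{4}\,\frac{y^2}{Y_s^2},$$
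by concavity in $\beta\in[0,1]$. On it the exponent is at least $(1/c+\gamma)sY_s^2$. Using $e^z\ge ez$, we get for $Y_s\ge y$
$$M_s\ge\frac{3e}{4}\beta\gamma\,y^2s\,e^{sY_s^2/c}\ge\gamma^{3/2}y^2s\,e^{sY_s^2/c}.$$
In the first case of Step 2 we have $re^{rY_r^2/c}\ge u/K$, so we may take $a=\gamma^{-3/2}K/y^2$. The rest of the argument is the same, and (2) holds with $34$ replaced by
$$C_\alpha=9\big((1+1/\alpha)^{3/2}+1+\alpha/2\big).$$
Theorem 1 thus holds for every $\alpha>0$, with constants $2C_\alpha$ and $1+3C_\alpha$. These grow like $\alpha^{-3/2}$ as $\alpha\to0$, against $\alpha^{-3}$ in the original analysis.

### 3.3. Comparison with other proofs

Degenne & Perchet (2016) sort the arms and attach a threshold to each. They locate the smallest future index of the optimal arm among these thresholds, rearrange the resulting sums, and re-index time by numbers of pulls. Four sums remain, two of which require supplementary lemmas. In (2), all arms are compared with the same level $x$, so none of this bookkeeping arises.

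The closest earlier form of Lemma 1 that we know is Lemma 9.3 of Lattimore & Szepesvári (2020). In our normalization, it bounds by $15/(4ny^2)$ the probability that $Y_s\ge y+\sqrt{\log_+(n/s)/s}$ for some $s$. Its proof cuts the sample sizes into dyadic blocks, applies a maximal inequality on each block, and compares the resulting series with an integral. Lemma 1 gives a smaller bound for a larger event, with one application of Ville's inequality and no series. Zamir et al. (2026) give a Bernstein version of that textbook lemma.

The closest anytime analysis is Proposition 9 of Garivier et al. (2022). For rewards in $[0,1]$ and $\alpha=0$, a value not covered here, it gives the bound $K-1+30\sqrt{Kt}$, whose leading constant is better than ours. It combines peeling with integrated deviation bounds, and deliberately leaves gap dependent bounds aside. We follow it in treating the optimal arm one stage at a time. Abraham et al. (2026) also prove a distribution free bound for the anytime index, with a growing set of arms.

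The other ingredients are known as well. The three cases of Step 1 adapt the analysis of UCB (Auer et al., 2002). Counting errors at every level and converting the counts into regret is the idea behind uniform PAC bounds (Dann et al., 2017). What we have not found elsewhere is the Pareto mixture proof of Lemma 1 and the derivation of both bounds for MOSS-anytime from the single count (2).

## 4. CONCLUSION

MOSS-anytime can be analysed by the same three cases as UCB, once the union bound over the sample sizes of the optimal arm is replaced by a mixture supermartingale. This gives one estimate on the number of pulls with gap at least $x$. The two regret bounds of Degenne and Perchet are its integral, split at $\Delta_{\min}$ and at $\sqrt{K/t}$.
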